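# Rounds of Interaction in Minimax Structured Normal Means Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a structured normal means problem, one identifies an unknown vector from a family of $M$ candidates by spending a precision budget on noisy measurements of its coordinates. We study how the minimax budget depends on the number $r$ of rounds of interaction. With noiseless binary tests, $O(\log M)$ rounds always come within a constant factor of the best sequential strategy. We show that under Gaussian noise the corresponding number is $M^{1-o(1)}$. The largest ratio between the $r$-round and unrestricted budgets is $\Theta(M^{1/r})$ for fixed $r$, and it is $\Theta(\log M)$ throughout the range $\log_2M\le r\le M^{1/13}$. Beyond that range it is $\log(M/r)$ up to a factor $O(\log\log M)$, and it never exceeds $1+M/r$. The upper bounds come from a general-purpose algorithm that solves one convex design problem per round, and from an exact simulation of sequential strategies.

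## 1 Introduction

Measurements chosen in response to earlier data can greatly reduce the cost of recovering a structured signal. Such gains are known for sparse vectors, biclusters and several graph structures [9, 20]. Feedback is often slow or expensive, so it matters how many rounds of it are needed.

Krishnamurthy [15] treated non-interactive designs for an arbitrary finite family of Gaussian means. He showed that one convex function of the design, the Sampling Exponentiated Distance Function (SEDF), governs the minimax risk. He left open the construction of a general-purpose interactive algorithm and the characterization of what interaction gains. We give such an algorithm and quantify the largest possible gain as a function of the number of rounds.

We work in the framework of [15]. A family $\mathcal V=\{v_j\}_{j=1}^M\subset\mathbb R^d$ consists of $M\ge2$ distinct vectors. In round $k$, an **$r$-round strategy** chooses a design $B_k\in\mathbb R_+^d$ using earlier observations and internal randomness. Under hypothesis $j$ it receives independent observations
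$$y_k(i)\sim\mathcal N\big(v_j(i),B_k(i)^{-1}\big)\qquad\text{for each } i \text{ with } B_k(i)>0.$$
After round $r$ it outputs an index $T$. It has **budget** $\tau$ if $\sum_k\|B_k\|_1\le\tau$ for all data. Taking the infimum over such strategies, define
$$\mathcal R_r(\mathcal V,\tau)=\inf\max_j\mathbb P_j[T\ne j],\qquad \tau_r(\mathcal V)=\inf\{\tau:\mathcal R_r(\mathcal V,\tau)\le 1/8\}.$$
The case $r=1$ is the experimental design setting of [15]. The fully interactive budget is $\tau_\infty=\inf_r\tau_r$. Our main object is the **interaction gap**
$$A(M,r)=\sup\big\{\tau_r(\mathcal V)/\tau_\infty(\mathcal V):\ 2\le|\mathcal V|\le M,\ d\ge1\big\}.$$

Our contributions are as follows.

1. We prove that $A(M,r)=\Theta(\log M)$ for all $r$ between $\log_2M$ and $M^{1/13}$. For a bounded gap, $M^{1-o(1)}$ rounds are necessary and $M$ rounds suffice (Theorem 1).
2. We bound the interactive minimax risk of every family in terms of one geometric quantity. The upper bound is attained by iterating a weighted SEDF design (Theorem 2).
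3. We show that every strategy can be simulated exactly in $r$ rounds with at most $1+M/r$ times its budget (Theorem 3).

We write $[M]=\{1,\dots,M\}$, $\langle u,v\rangle_B=\sum_iB(i)u(i)v(i)$ and $\|v\|_B^2=\langle v,v\rangle_B$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2 Related Work

Active hypothesis testing goes back to Chernoff [4]. Nitinawarat, Atia and Veeravalli [18] and Naghshvar and Javidi [16] study the benefit of adaptive designs, mainly as the error probability tends to zero. Gan, Jia and Li [8] give an $O(s^{-1}\log(M/\delta)\log M)$ approximation for the expected number of unit-precision samples at error $\delta$, where $s$ is the smallest nonzero divergence between outcomes. Complexity measures that are accurate up to $\log M$ also appear in exact learning [10] and interactive decision making [7]. Theorem 2 is of this type. It needs no separation assumption and controls the number of rounds.

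In well-studied problems, very few rounds suffice. Examples include sparse recovery [9], best-arm identification [1] and batched bandits [19]. Hierarchy theorems in query models show that each additional round can help [3]. We know of no earlier identification problem in which rate-optimal sampling requires a number of rounds exponential in the description length $\log M$ of the unknown. The lower bounds in Theorem 1(b,c) are our main contribution.

Several ideas in the proofs have precedents. Ben-David and Blais [2] showed, with their approximate index function, that many very weak measurements can cheaply produce a useful approximate address. Our walks combine this idea with pointer chasing. Our cascades use the logarithmic cost of detecting rare signals of unknown scale, which also arises in the biased coin problem [11]. Theorem 3 adapts the delayed tracking of Komiyama, Tsuchiya and Honda [14], who keep a reserve of samples from every arm. We use optimal design [13] and Gaussian thinning [17] to remove the dependence on the number of coordinates.

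## 3 Main Results

We first state the bounds on the interaction gap, then the two results behind its upper bounds. The families giving the lower bounds appear in Section 4. All proofs are in Appendix A.

### 3.1 The Interaction Gap

**Theorem 1.** *Let $M\ge16$.*

*(a) For every $r\ge1$,*
$$\frac{c\,M^{1/r}}{r\log 2r}\le A(M,r)\le C\,rM^{1/r}.$$

*(b) For $\log_2M\le r\le M^{1/13}$,*
$$c\log M\le A(M,r)\le C\log M.$$

*(c) For $\log_2M\le r\le M/2$,*
$$\frac{c\log(M/r)}{\log\log M}\le A(M,r)\le C\log(M/r).$$

*(d) For every $r\ge 1$, $A(M,r)\le1+M/r$.*

We make three remarks.

1. The gap falls from $\Theta(M)$ to $\Theta(\log M)$ during the first $\log_2M$ rounds. Exponentially increasing the number of rounds then improves it by only a constant factor.

2. Noiseless problems behave differently. Suppose a tree of binary tests with depth $D\ge\log_2M$ identifies the hypothesis. In each round, ask the next $\lceil D/\log_2M\rceil$ tests along the path of majority answers. Either we advance that far or the set of consistent hypotheses halves. This uses $O(\log M)$ rounds and $O(D)$ tests.

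3. Any strategy acquires at most $\log M$ nats of information about the hypothesis. Part (b) therefore shows that it can be necessary to react to rounds that carry only $M^{-\Omega(1)}$ nats on average.

### 3.2 Bounds on the Interactive Minimax Risk

**Definition.** The **interactive separation** of $\mathcal V$ is
$$\rho(\mathcal V)=\min_{\pi:\ \max_j\pi_j\le1/2}\ \max_{i\in[d]}\ \operatorname{Var}_{j\sim\pi}v_j(i),$$
where $\pi$ ranges over distributions on $[M]$.

For weights $q\in\mathbb R_+^M$, define the weighted SEDF
$$\Phi(q,B)=\sum_{j\ne l}q_jq_l\exp\big(-\|v_j-v_l\|_B^2/8\big).$$
Our algorithm starts from a prior $\pi$. In each of $r$ rounds, it sets $q_j$ to the square root of the posterior probability of $j$, and samples with a minimizer of $\Phi(q,B)$ subject to $\|B\|_1\le\tau/r$. This is a convex program. At the end it outputs the posterior mode.

**Theorem 2.** *For every $\mathcal V$, $r$ and $\tau$, with $\rho=\rho(\mathcal V)$,*
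$$\tfrac14e^{-\rho\tau}\le\mathcal R_r(\mathcal V,\tau)\le M\Big(\frac{1024\,r}{\rho\tau}\Big)^r.$$
*For every prior, the Bayes risk of the algorithm satisfies the same upper bound.*

With the uniform prior, the maximum risk is at most $M$ times the Bayes risk. This explicit algorithm therefore has error at most $\delta$ with $O(\log(M/\delta))$ rounds and budget $O(\rho^{-1}\log(M/\delta))$, and it does not need to know $\rho$. For $\delta\le\min(1/8,1/M)$, its budget is optimal up to a universal constant for every family. At constant error it may lose a factor $\log M$. By Theorem 1(b), so does every algorithm with at most $M^{1/13}$ rounds, whatever its running time.

### 3.3 Exact Simulation of Sequential Strategies

**Theorem 3.** *Let $D\le M-1$ be the dimension of the affine hull of $\mathcal V$. For every $r$ and every strategy with budget $\tau$, there is an $r$-round strategy with budget $(1+(D-1)/r)\tau$ that has the same output distribution under every hypothesis.*

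The simulator buys a reserve of information in its first round and answers the sequential strategy from that reserve. Each later round replaces exactly what was consumed.

## 4 Examples

The first example illustrates Theorem 2. The other three give the lower bounds in Theorem 1.

### 4.1 Biclusters

Here $\mathcal V$ consists of the $d\times d$ matrices $\mu\mathbf 1_S\mathbf 1_{S'}^\top$ with $|S|=|S'|=k\le d/2$.

**Corollary 4.** *For biclusters, $1/\rho=\Theta\big((d^2/k^2+d)/\mu^2\big)$.*

The optimal interactive error exponent is thus of order $\mu^2\tau/(d^2/k^2+d)$. The two terms are those in the specialized algorithm analyzed in [15, 20]. At constant error, the general upper bound loses a factor $\log M$, which for large $k$ exceeds the $\log d$ lost by that algorithm.

### 4.2 Trees

Let $K\ge2$ be a power of two. A hypothesis is a string $j\in[K]^r$ together with a sign $\sigma$. Each nonempty string $p$ of length at most $r$ indexes a coordinate equal to $\sqrt K\,\mathbf 1[p\text{ is a prefix of }j]$. Each $j'\in[K]^r$ indexes a further coordinate equal to $\sigma\mathbf 1[j=j']$.

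**Proposition 5.** *This family has $\tau_\infty\le Cr\log2r$ and $\tau_r\ge K/2$.*

### 4.3 Gated Walks

Call a string in $\{\pm1\}^t$ a *node* if $0\le t<n$ and a *leaf* if $t=n$. An *address map* $h$ assigns an index in $[W]$ to each node, with distinct indices along each root-to-leaf path. For $\xi\in\mathbb R^W$, the *score* of a leaf $x$ is
$$S_x(\xi)=n^{-1/2}\sum_{t=1}^nx_t\,\xi_{h(x_1\dots x_{t-1})}.$$
The *walk* starts at the root, measures the variable addressed by its current node, and appends the sign of the observation. With precision $Q/n$ per step, it reaches a score of order $\sqrt Q$. For a suitable $h$, strategies with far fewer than $n$ rounds cannot do this, because they do not know in advance which variables to measure.

Given $\xi^1,\dots,\xi^M\in\{\pm1\}^W$ and a threshold $\kappa$, let $v_j$ consist of the coordinates of $\xi^j$ and the *gated coordinates*
$$v_j(x,i)=(\log M)\cdot\mathbf 1[S_x(\xi^j)\ge\kappa]\cdot(\text{binary digit } i\text{ of } j-1),$$
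for all leaves $x$ and $i\le\lceil\log_2M\rceil$.

**Proposition 6.** *For large $M$ and $r\le M/(\log M)^{130}$, some family of this form has $\tau_\infty\le C\log\log M$ and $\tau_r\ge c\log(M/r)$.*

### 4.4 Cascades

To remove the factor $\log\log M$, we let the score of one walk amplify the signal for the next, so that successive walks become geometrically cheaper. A strategy with few rounds could try to imitate this by testing several leaves for amplification. We prevent that by spreading the variance of each variable over many scales.

Let $L$ be a large integer, $\Lambda=2^L$, $n=\Lambda^{12}$ and $W=\Lambda^{18}$. Let $\nu$ be the symmetric law with
$$\nu(\{-2^s,2^s\})=p_s:=4^{-s}/L\qquad(1\le s\le L)$$
and all remaining mass at zero. Its variance is one. For $\xi=(\xi^{(1)},\dots,\xi^{(L+1)})\in(\mathbb R^W)^{L+1}$, define a vector $v_\xi$ by
$$v_\xi(\ell,x,u)=4^{-\ell}\,S_x(\xi^{(\ell-1)})^2\,\xi^{(\ell)}_u,\qquad \ell\in[L+1],\ x\in\{\pm1\}^n,\ u\in[W],$$
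with the convention $S_x(\xi^{(0)})=1$. We call $\ell$ the *level* of the coordinate.

**Proposition 7.** *For large $L$, some family of $\Lambda^{122}$ vectors $v_\xi$ has $\tau_\infty\le C$ and $\tau_r\ge cL$ for all $r\le\Lambda^{10}$.*

## 5 Discussion

Iterating the design of [15] for logarithmically many rounds gives a general-purpose interactive algorithm. Its worst-case competitive ratio can be improved by more than a constant only with polynomially many rounds.

Some questions remain open. Part (c) of Theorem 1 leaves a factor $\log\log M$ for $r>M^{1/13}$, and part (a) leaves a factor polynomial in $r$. The families in Propositions 6 and 7 have dimension exponential in a power of $M$, and we do not know the gap when $d$ is polynomial in $M$. Finally, the walks use very small precisions, as the model of [15] allows. It would be interesting to determine the gap when each measurement has a minimum cost.

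## A Proofs

A strategy can be run with any mean vector $v\in\mathbb R^d$. Its data include its internal randomness. Let $\mathbb E_0$ denote expectation when the mean is zero. The likelihood ratio of $v$ against zero is
$$\mathcal L(v)=\exp\sum_k\big(\langle y_k,v\rangle_{B_k}-\tfrac12\|v\|_{B_k}^2\big).$$
We use three standard facts.

* **Divergence.** $\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})=\frac12\mathbb E_v\sum_k\|v-v'\|_{B_k}^2$. This also holds when the means vary with the round.
* **VC inequality** [5]. For a class of sets of VC dimension $D$, the expected maximal deviation of the empirical measure of $M$ independent samples is at most $C\sqrt{D/M}$. The positivity sets of a $D$-dimensional function space have VC dimension at most $D$, and their pairwise intersections have VC dimension $O(D)$.
* **Martingale moments** [12]. Let $N$ be the terminal value of a continuous Euclidean martingale started at zero, whose coordinate quadratic variations sum to at most $Q$. Then $(\mathbb E\|N\|_2^p)^{1/p}\le C\sqrt{pQ}$ for $p\ge2$, in every dimension.

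### A.1 Proof of Theorem 2

**Lower bound.** Let $\pi$ attain $\rho$, let $m=\mathbb E_\pi v_j$, and put $D_j=\mathrm{KL}(\mathbb P_m\|\mathbb P_j)$. The divergence formula gives $\sum_j\pi_jD_j\le\rho\tau/2$. Since $\max_j\pi_j\le1/2$, the two smallest divergences satisfy $D_j+D_l\le\rho\tau$. By Jensen's inequality,
$$\int\sqrt{d\mathbb P_j\,d\mathbb P_l}\ge e^{-(D_j+D_l)/2}\ge e^{-\rho\tau/2}.$$
By Le Cam's inequality, the errors under $j$ and $l$ sum to at least half the square of this affinity. One of them is therefore at least $e^{-\rho\tau}/4$.

**Analysis of one round.** Write $\Phi(q)=\Phi(q,0)$.

**Lemma 8.** *For all $q$ and $b>0$, $\ \min_{\|B\|_1\le b}\Phi(q,B)\le1024\,\Phi(q)/(\rho b)$.*

*Proof.* We first show that any weights $w$ admit a coordinate $i$ with
$$\sum_{j\ne l}w_jw_l\,(v_j(i)-v_l(i))^2\ge2\rho\,\Phi(w).\tag{1}$$
Assume $\Phi(w)>0$, normalize $\sum_jw_j=1$, and let $m=\sum_jw_jv_j$. The distribution $\pi_j=w_j(1-w_j)/\Phi(w)$ has all masses at most $1/2$. The left side of (1) equals $2\sum_jw_j(v_j(i)-m(i))^2$, which is at least $2\Phi(w)\operatorname{Var}_\pi v_j(i)$. This proves (1).

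Now assume $\Phi(q)>0$, $\sum_jq_j=1$ and $q_1\ge q_2\ge\cdots$. Fix $B$ and define
$$\gamma_{jl}=e^{-\|v_j-v_l\|_B^2/4},\qquad s_j=\sum_{l>j}q_l\gamma_{jl},\qquad F=\max_js_j(q_j+s_j).$$
We have $F\le1-q_1\le\Phi(q)\le1$. Using $q_1s_1\le F$ and $s_j\le\sqrt F$,
$$\Phi(q,2B)=2\sum_jq_js_j\le2F+2(1-q_1)\sqrt F\le4\sqrt{F\,\Phi(q)}.$$

Let $a$ attain $F$. Put $w_l=q_l\gamma_{al}$ for $l\ge a$, and $w_l=0$ otherwise. These weights sum to $q_a+s_a$ and are at most $q_a$, so
$$\Phi(w)\ge(q_a+s_a)^2-q_a(q_a+s_a)=F.$$
Since $\|v_j-v_l\|_B^2\le2\|v_j-v_a\|_B^2+2\|v_l-v_a\|_B^2$, the $(j,l)$ term of $\Phi(q,B)$ is at least $w_jw_l$. By (1), some $i$ satisfies
$$-\frac{\partial\Phi(q,B)}{\partial B(i)}\ge\frac{\rho F}4\ge\frac{\rho\,\Phi(q,2B)^2}{64\,\Phi(q)}.$$

The function $G(b)=\min_{\|B\|_1\le b}\Phi(q,B)/\Phi(q)$ is convex. Applying the last display at a minimizer shows that its right derivative satisfies $G'(b)\le-\rho\,G(2b)^2/64$. Hence
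$$G(b)\ge G(2b)-bG'(2b)\ge\rho b\,G(4b)^2/64.$$
For $g(b)=\rho bG(b)$, this says $g(4b)^2\le1024\,g(b)$. Since $g(b)\le1024$ for $b\le1024/\rho$, induction gives $g\le1024$ everywhere. ∎

**Upper bound.** Scaling $q$ does not change the design, so take $q_j=\sqrt{\pi_j\mathcal L(v_j)}$, computed from the data so far. Initially $\Phi(q)\le M$. After a round with design $B$, the conditional $\mathbb E_0$-expectation of the new $\Phi(q)$ is exactly $\Phi(q,B)$.

Call $l$ a *rival* if it differs from the true index and has at least as large a posterior probability. After $k$ rounds of budget $b$ each, Lemma 8 gives
$$\mathbb E[\#\text{rivals}]=\mathbb E_0\sum_{j\ne l}q_j^2\,\mathbf 1[q_l\ge q_j]\le\mathbb E_0\Phi(q)\le M\Big(\frac{1024}{\rho b}\Big)^k.\tag{2}$$
An error requires a rival, so (2) bounds the Bayes risk. The risk vectors of randomized $r$-round strategies with budget $\tau$ form a convex subset of $[0,1]^M$. The minimax theorem therefore gives the same bound for $\mathcal R_r$. ∎

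### A.2 Proof of Theorem 3

After subtracting $v_1$, write $v_j(i)=\langle a_i,\theta_j\rangle$, where the $a_i$ span $\mathbb R^D$. Put $K(B)=\sum_iB(i)a_ia_i^\top$. A measurement with design $B$ has sufficient statistic
$$\sum_iB(i)y(i)a_i\sim\mathcal N(K(B)\theta,K(B)).$$
The Kiefer–Wolfowitz theorem [13] provides a probability vector $w$ with $a_i^\top K(w)^{-1}a_i\le D$ for all $i$. Thus $K(B)\preceq D\|B\|_1K(w)$ for every $B$.

Suppose we hold a reserve $Z\sim\mathcal N(K\theta,K)$ with $K\succeq K(B)$. Consider an observation $y$ with design $B$ and an independent $Z'\sim\mathcal N(K'\theta,K')$, where $K'=K-K(B)$. The statistic $Z'+\sum_iB(i)y(i)a_i$ is sufficient for $\theta$ and has the law of $Z$. We can therefore generate the pair $(y,Z')$ from $Z$ without knowing $\theta$. We give $y$ to the strategy and keep $Z'$. Conditionally on the simulated history, the reserve again has the stated form.

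Cut the strategy into $r$ consecutive blocks of budget at most $\beta=\tau/r$. A design that crosses block boundaries is divided into pieces whose observations are averaged by precision. In round one, measure with design $D\beta w$. The resulting reserve has $K=D\beta K(w)$, which suffices for any block. After each of the first $r-1$ blocks, measure with the total design consumed in that block and add the sufficient statistic to the reserve. This restores $K$. The total budget is at most $D\beta+(r-1)\beta$. ∎

### A.3 Proof of Theorem 1

**Upper bounds.** Theorem 2 gives $\tau_\infty\ge(\log2)/\rho$ and $\tau_r\le1024\,r(8M)^{1/r}/\rho$. This proves the upper bound in (a). Taking $r=\lceil\log_2M\rceil$ proves it in (b), and in (c) for $r\le\sqrt M$. Part (d) follows from Theorem 3.

For (c) with $r>\sqrt M$, part (d) lets us assume that $M$ is large. Then $k=\lceil\log_2(M/r)\rceil\le r/2$. Given a prior, run $k$ rounds of our algorithm with budget $2^{15}/\rho$ each. By (2), the expected number of rivals is at most $M32^{-k}\le r/16$. So the list of the $r$ most probable hypotheses misses the truth with probability at most $1/16$.

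For any $\tau>\tau_\infty$, some strategy with budget $\tau$ has risk at most $1/7$. The majority of three runs has risk below $1/16$. Simulate this majority in $r-k$ rounds by applying Theorem 3 to the list, at budget at most $9\tau$. The combined strategy has Bayes risk at most $1/8$ and budget $O(k\tau)$. The minimax theorem completes the argument.

**Lower bounds.** Since $A\ge1$, we may ignore any case in which the claimed bound is $c$ times a bounded quantity. For (a), apply Proposition 5 with the largest power of two $K$ such that $2K^r\le M$. It satisfies $K\ge M^{1/r}/4$. For (c), apply Proposition 6. For (b), apply Proposition 7 with $L=\lfloor(\log_2M)/122\rfloor$, noting that $\Lambda^{10}\ge M^{1/13}$ for large $M$. ∎

### A.4 Lemmas on Walks

In this subsection $L$ is large, $\Lambda=2^L$, $\Lambda^{12}\le n\le2^\Lambda$ and $W=n\Lambda^6$. The variables $\xi_1,\dots,\xi_W$ are i.i.d. and symmetric, with variance one and $|\xi_u|\le\Lambda$.

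**Lemma 9.** *Suppose the walk observes $\mathcal N(a\xi_u,1/b)$ when it measures $u$. If $a\sqrt b\ge4\kappa/\sqrt n$ and $0<4\kappa\Lambda\le\sqrt n$, its final leaf satisfies $\mathbb P[S_x<\kappa]\le\kappa^{-2}$. For $\pm1$-valued variables this holds for every fixed $\xi$.*

*Proof.* Addresses along a path are distinct, so the summands $x_t\xi_u$ are i.i.d. with variance at most one. For a standard Gaussian $Z$, we have $\mathbb P[|Z|\le z]\ge z/2$ on $[0,1]$. The mean of a summand is therefore
$$\mathbb E\big[|\xi_u|\,\mathbf 1[|Z|\le a\sqrt b\,|\xi_u|]\big]\ge2\kappa/\sqrt n.$$
Apply Chebyshev's inequality. For signs, the law of the summands does not depend on $\xi$. ∎

For a strategy that measures $\xi$ directly, we realize its observations as normalized increments of $X_u(t)=t\xi_u+\omega_u(t)$, where the $\omega_u$ are independent Brownian motions. The total precision $b_u$ spent on $u$ is a bounded stopping time for $X_u$, in the filtration enlarged by the other processes and the internal randomness. The likelihood ratio is $\prod_u\exp(\xi_uX_u(b_u)-\xi_u^2b_u/2)$, so the posterior is a product measure.

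**Lemma 10.** *There are an address map $h$ and a universal $C_0\ge1$ with the following property. For every strategy measuring $\xi$ with budget $L$ in $r\le n/\Lambda^2$ rounds, and every $2\le p\le L$,*
$$\mathbb E\max_x\mathbb E\big[|S_x(\xi)|^p\,\big|\,\text{data}\big]\le(C_0p)^{p/2}.$$

*Proof.* **The address map.** Put $m=n\Lambda^2$. We claim that some $h$ satisfies
$$\#\{z\in\mathcal T:h(z)\in H\}\le2|\mathcal T|/L+2m\tag{3}$$
for every prefix-closed set of nodes $\mathcal T$ and every $H\subset[W]$ with $|H|\le m$.

Choose $h$ from the root downward, uniformly among indices not used by ancestors. Each node lands in $H$ with conditional probability at most $m/(W-n)\le\Lambda^{-3}$. It suffices to treat $|H|=m$, and there are at most $(eW/m)^m\le\Lambda^{5m}$ such sets. There are at most $4^s$ sets $\mathcal T$ of size $s$, each with $2^s$ subsets. The probability that (3) fails is thus at most
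$$\sum_{s\ge1}8^s\Lambda^{5m}\Lambda^{-3(2s/L+2m)}=\Lambda^{-m}\sum_{s\ge1}8^{-s}<1.$$

**A predictable subtree.** Put $\lambda=1/(n\Lambda)$. Let $H_k$ be the set of variables whose total precision in rounds $1,\dots,k$ exceeds $\lambda$. Then $H_0=\emptyset$ and $|H_k|\le L/\lambda\le m$.

A *branch* of a prefix-closed set $\mathcal T$ is a nonempty downward path $P$ of nodes outside $\mathcal T$ such that $\mathcal T\cup P$ is prefix-closed. Set $\mathcal T_0=\emptyset$. To obtain $\mathcal T_k$ from $\mathcal T_{k-1}$, repeatedly add a branch in which more than a $4/L$ fraction of the nodes have addresses in $H_k$, until none remains.

The sets $H_k$ increase, so at least $4|\mathcal T_k|/L$ nodes of $\mathcal T_k$ have addresses in $H_k$. By (3), $|\mathcal T_k|\le Lm$. Both $H_k$ and $\mathcal T_k$ are determined before the noise of round $k$ is drawn.

Let $\mathcal T_{r+1}$ contain all nodes, and let $k(z)$ be the first $k$ with $z\in\mathcal T_k$. Call $z$ *stale* if $h(z)\in H_{k(z)-1}$. On any root-to-leaf path, the nodes with $k(z)=k$, if any, form a branch of $\mathcal T_{k-1}$. By the stopping rule, at most a $4/L$ fraction of them are stale. Every path therefore has at most $4n/L$ stale nodes.

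**Noise along a path.** Write $N_u=\omega_u(b_u)$ and $u_t=h(x_1\dots x_{t-1})$. We show that
$$\Big\|\max_x\Big|\sum_tx_tN_{u_t}\Big|\,\Big\|_{L^p}\le C\sqrt{pn}.\tag{4}$$
Split the sum into three parts.

1. *Stale nodes.* By Cauchy–Schwarz they contribute at most $\sqrt{4n/L}\,\|N\|_2$. By the martingale moment bound, this has $L^p$ norm at most $C\sqrt{pn}$.

2. *Other nodes, noise from rounds before $k(z)$.* The precision involved at each node is at most $\lambda$. The contribution is at most $n\max_u\sup_{t\le\lambda}|\omega_u(t)|$. Its $L^p$ norm is at most $Cn\sqrt{\lambda(\log W+p)}\le C\sqrt n$.

3. *Other nodes, noise from rounds $k\ge k(z)$.* Fix a round $k$. Its contribution depends on $x$ only through the last node of the path in $\mathcal T_k$ and the direction taken there. This gives at most $2Lm$ linear forms in that round's noise, all determined beforehand. Each is conditionally centered Gaussian with variance at most $\|B_k\|_1$. Their largest absolute value is at most $\|B_k\|_1^{1/2}G_k$ for a variable $G_k$ with $\|G_k\|_{L^p}\le C\sqrt\Lambda$. By Cauchy–Schwarz, the sum over rounds is at most $\sqrt L\,(\sum_kG_k^2)^{1/2}$. Its $L^p$ norm is at most $C\sqrt{Lr\Lambda}\le C\sqrt n$.

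This proves (4).

**From noise to the posterior.** Abbreviate $X_u=X_u(b_u)$, and put $R_u=X_u^2+b_u$ and $R=\sum_uR_u$. We have
$$\big|\mathbb E[\xi_u\mid\text{data}]-X_u\big|\le C\Lambda^3R_u,\qquad\mathbb E[\xi_u^2\mid\text{data}]\le e^3+\Lambda^4R_u.\tag{5}$$
If $\Lambda^2R_u\ge1$, both bounds follow from $|\xi_u|\le\Lambda$ and $|X_u|\le\Lambda R_u$. Otherwise the likelihood of $\xi_u$ lies in $[e^{-3/2},e^{3/2}]$ and equals $1+\xi_uX_u+O(\Lambda^2R_u)$. Bayes' rule then gives (5).

Since $X_u=b_u\xi_u+N_u$, we have $R\le2\Lambda^2L^2+2\|N\|_2^2+L$, so $\|R\|_{L^p}\le C\Lambda^2L^2$. Apply (5) and Bernstein's moment inequality under the product posterior. For every $x$,
$$\mathbb E[|S_x|^p\mid\text{data}]^{1/p}\le\frac{|\sum_tx_tN_{u_t}|+\Lambda L+C\Lambda^3R+Cp\Lambda}{\sqrt n}+C\sqrt{p\,(e^3+\Lambda^4R/n)}.$$
Take the maximum over $x$ and then the $L^p$ norm. By (4) and $\sqrt n\ge\Lambda^6$, the result is at most $C\sqrt p$. ∎

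**Lemma 11.** *Let the $\xi_u$ have law $\nu$, and let any strategy measure $\xi$ with budget $Q$.*

*(i) The law of the data is within total variation $\sqrt{10Q/L}$ of its law when $\xi=0$.*

*(ii) For $t>0$, $\ \mathbb P[\sum_ub_u\xi_u^2>t]\le27Q/L+4Q/t$.*

*Proof.* Fix $u$ and drop it from $X_u$ and $b_u$. The likelihood ratio of $|\xi_u|=2^s$ against $\xi_u=0$ is
$$Z_s(t)=\cosh(2^sX(t))\,e^{-4^st/2}.$$
Let $\sigma_s$ be the first time at which $\max(X(t)^2,t)=4^{-s}$. Then $Z_s<2$ up to time $\sigma_s$. Put $Y=\max_{t\le b}\max(X(t)^2,t)$.

Let $\mathbb E^\circ$ denote expectation with $\xi_u=0$. The other variables are zero in part (i) and have law $\nu$ in part (ii). Doob's inequality gives $\mathbb E^\circ Y\le5\,\mathbb E^\circ b$. By optional stopping,
$$\sum_sp_s\,\mathbb E^\circ\big[Z_s(b)\mathbf 1[\sigma_s\le b]\big]\le\frac2L\,\mathbb E^\circ\sum_s4^{-s}\mathbf 1[Y\ge4^{-s}]\le\frac{40}{3L}\,\mathbb E^\circ b.\tag{6}$$

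(i) The likelihood ratio of the mixture against zero is $\prod_uf_u$, where
$$f_u=1+\sum_sp_s(Z_s(b)-1)\ge1+\eta,\qquad\eta:=\sum_sp_s\big(\min(Z_s(b),2)-1\big).$$
We have $|\min(Z_s(b),2)-1|\le\min(1,4^sY)\le2^s\sqrt Y$. Hence $|\eta|\le\min(1/2,\sqrt Y/L)$. Since $\mathbb E^\circ Z_s(b)=1$, we also have $-\mathbb E^\circ\eta=\sum_sp_s\mathbb E^\circ(Z_s(b)-2)_+$, which is bounded by (6). Therefore
$$-\mathbb E^\circ\log f_u\le\mathbb E^\circ[-\eta+\eta^2]\le20\,\mathbb E^\circ b/L.$$
Sum over $u$ and apply Pinsker's inequality.

(ii) Here $\mathbb E^\circ b\le2\,\mathbb Eb$, because $\nu(\{0\})\ge1/2$. Call $u$ *exposed* if $|\xi_u|=2^s$ and $\sigma_s\le b$ for some $s$. The probability of this event is the left side of (6). So some variable is exposed with probability at most $27Q/L$. Moreover,
$$\mathbb E\big[b\,\xi_u^2\,\mathbf 1[u\text{ not exposed}]\big]=\frac1L\sum_s\mathbb E^\circ\big[bZ_s(b)\mathbf 1[b<\sigma_s]\big]\le4\,\mathbb Eb.$$
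Sum over $u$ and apply Markov's inequality. ∎

### A.5 Calculations for the Examples

**Biclusters (Corollary 4).** The uniform prior gives $\rho\le\mu^2k^2/d^2$. Fixing the columns and all but one row, and choosing the last row uniformly, gives $\rho\le2\mu^2/d$.

Conversely, take $\pi$ with all masses at most $1/2$. Some entry is active with probability $p\ge k^2/d^2$. If $p\le7/8$, its variance is at least $\mu^2k^2/(8d^2)$. Otherwise, with probability at least $1/4$, two independent draws are distinct and both contain this entry. They then differ somewhere in its row or column. One of those entries has variance at least $\mu^2/(16d)$. ∎

**Trees (Proposition 5).** For the upper bound, find the symbols of $j$ in order by median elimination [6]. In stage $s\ge1$, measure each of the $K2^{1-s}$ surviving children with precision $4\log(32r2^s)/K$, and keep the better half. A given wrong child beats the right one with probability at most $1/(32r2^s)$. By Markov's inequality and a union bound, all $r$ symbols are found with probability at least $15/16$. Precision $8$ then finds $\sigma$ with error below $1/16$. The total budget is $O(r\log2r)$.

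For the lower bound, use the uniform prior. Modify the model so that in round $k$ all sign coordinates and all prefixes longer than $k$ have mean zero. Then $B_k$ is independent of $(j_k,\dots,j_r)$, and $\sigma$ is never observed. A zeroed prefix coordinate is active in the true model with conditional probability at most $K^{-2}$, and a sign coordinate with conditional probability at most $K^{-1}$. The average divergence from the modified model to the true one is thus at most $\tau/(2K)$. The true success probability is at most $1/2+\sqrt{\tau/(4K)}$, which is below $7/8$ for $\tau\le K/2$. ∎

**Gated walks (Proposition 6).** Set
$$L=\lfloor\tfrac1{30}\log_2(M/r)\rfloor,\quad n=\lfloor M/\Lambda^{14}\rfloor,\quad p=\lceil4\log\log M\rceil,\quad\kappa=e\sqrt{C_0p}.$$
For large $M$ we have $\Lambda\ge\log^4M$ and $W\le M/\Lambda^8$, and the conditions of Lemma 10 hold. Take $h$ from that lemma. By the VC inequality, choose $\xi^1,\dots,\xi^M$ whose empirical measure is within $C\Lambda^{-4}$ of the uniform measure on $\{\pm1\}^W$ on every intersection of two halfspaces.

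By Lemma 9, a walk with budget $16\kappa^2$ finds a leaf with $S_x\ge\kappa$ with probability $1-o(1)$, under every hypothesis. Measuring its gated coordinates with precision $1/\log M$ each recovers all digits with probability $1-o(1)$. Hence $\tau_\infty\le C\log\log M$.

Now take an $r$-round strategy with budget $L$. Let $\mathbb P_j'$ be the law of its data when all gated means are set to zero, and let $\mathcal L(\xi)$ be the likelihood ratio in that model. Since $\xi$ consists of signs, $\mathbb E_0\mathcal L(\xi)^2\le e^L$. The average success probability under the $\mathbb P_j'$ is at most
$$\mathbb E_0\max_j\mathcal L(\xi^j)/M\le(e^L/M)^{1/2}=o(1).$$
The divergence formula gives
$$\frac1M\sum_j\mathrm{KL}(\mathbb P_j'\|\mathbb P_j)\le\frac{L\log^2M}2\ \mathbb E_0\max_x\frac1M\sum_j\mathcal L(\xi^j)\,\mathbf 1[S_x(\xi^j)\ge\kappa].$$

Replacing $\mathcal L$ by $\min(\mathcal L,\Lambda^3)$ changes the last expectation by at most $e^L/\Lambda^3\le1/\Lambda$. The level sets of $\mathcal L$ are halfspaces. Integrating over them, we may replace the empirical average by the uniform average at a further cost of $C/\Lambda$. What remains is at most $\mathbb E\max_x\mathbb P[S_x\ge\kappa\mid\text{data}]$ for uniform $\xi$. By Lemma 10 and Markov's inequality, this is at most $e^{-p}\le\log^{-4}M$.

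The average divergence is therefore $O(1/\log M)$. By Pinsker's inequality the true average success probability is $o(1)$, so $\tau_r\ge L$. ∎

**Cascades (Proposition 7).** Take $h$ from Lemma 10. Let $\Pi$ be the prior under which all $\xi^{(\ell)}_u$ are i.i.d. with law $\nu$. We analyze $\Pi$ first and then pass to a small sample from it.

*Step 1: a sequential strategy with constant budget.* For $\ell=1,\dots,L$, run a walk on the coordinates $(\ell,x^{\ell-1},\cdot)$, spreading a budget $t_\ell=2^{20}16^{-\ell}$ evenly over its steps. Here $x^0$ is arbitrary and $x^\ell$ is the leaf reached at level $\ell$.

Suppose the previous score is at least $16^{\ell-1}$. Then the multiplier of $\xi^{(\ell)}_u$ is at least $a_\ell=64^\ell/256$, and $a_\ell\sqrt{t_\ell}=4\cdot16^\ell$. Also $4\cdot16^\ell\Lambda\le\sqrt n$. Earlier observations do not involve $\xi^{(\ell)}$, so Lemma 9 shows that the new score is at least $16^\ell$ except with probability $256^{-\ell}$.

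Finally, measure $(L+1,x^L,u)$ for $u\in[\Lambda]$ with precision $1/\Lambda$ each. If all walks succeeded, every nonzero mean has magnitude at least $2a_{L+1}=\Lambda^6/2$. Thresholding then recovers the *pattern* $(\mathbf 1[\xi_u^{(L+1)}\ne0])_{u\in[\Lambda]}$ with probability $1-o(1)$.

The total budget is a universal constant, and the failure probability under $\Pi$ is at most $1/200$. Let $\mathcal G$ be the set of $\xi$ whose pattern is recovered with probability at least $7/8$. Then $\Pi(\mathcal G)\ge0.9$.

*Step 2: few rounds collect little signal.* Fix a strategy with at most $\Lambda^{10}=n/\Lambda^2$ rounds and budget $c_1L$, where $c_1$ is a small constant. We show that the energy $\mathcal E=\sum_k\|v_\xi\|_{B_k}^2$ satisfies
$$\mathbb P_\Pi[\mathcal E>L]\le0.1.\tag{7}$$

Given $\xi^{(<\ell)}$, the multipliers at level $\ell$ are known. By sufficiency, the level-$\ell$ observations of round $k$ can be generated from direct measurements of the $\xi_u^{(\ell)}$ with precisions
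$$\beta^{\ell}_{k,u}=16^{-\ell}\sum_xB_k(\ell,x,u)\,S_x(\xi^{(\ell-1)})^4.$$
Put $Q_\ell=\sum_{k,u}\beta^\ell_{k,u}$ and $\Theta_\ell=\varepsilon4^{-\ell}L$, for a small constant $\varepsilon$.

Define models $\mathbb P^{(0)},\dots,\mathbb P^{(L+1)}$ as follows. In $\mathbb P^{(\ell)}$, the variables have law $\Pi$ and all levels above $\ell$ have mean zero. Each level $i\le\ell$ is also switched to mean zero from the first round $k$ with $\sum_{k'\le k}\sum_u\beta^i_{k',u}>\Theta_i$. Let $\mathcal E_i$ be the sum of $\beta^i_{k,u}(\xi_u^{(i)})^2$ over all $u$ and all rounds before that switch.

Conditionally on $\xi^{(<\ell)}$, the data under $\mathbb P^{(\ell)}$ are generated by a strategy that measures $\xi^{(\ell)}$ directly, in at most $\Lambda^{10}$ rounds and with budget $\Theta_\ell\le L$. Running that same strategy with $\xi^{(\ell)}=0$ generates the data under $\mathbb P^{(\ell-1)}$. This has three consequences.

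* By Lemma 11(i), the laws of $(\text{data},\xi^{(<\ell)})$ under $\mathbb P^{(\ell)}$ and $\mathbb P^{(\ell-1)}$ are within total variation $\sqrt{10\varepsilon}\,2^{-\ell}$.
* By Lemma 11(ii), $\mathbb P^{(\ell)}[\mathcal E_\ell>2^{-\ell}L]\le31\varepsilon2^{-\ell}$.
* The designs are functions of the data, so Lemma 10 at level $\ell-1$ with $p=4$ gives $\mathbb E^{(\ell-1)}Q_\ell\le16^{-\ell}\cdot16C_0^2c_1L$. For $\ell=1$ this bound is immediate. Hence $\mathbb P^{(\ell-1)}[Q_\ell>\Theta_\ell]\le16C_0^2c_14^{-\ell}/\varepsilon$.

Let $F_\ell$ be the event that $Q_i>\Theta_i$ or $\mathcal E_i>2^{-i}L$ for some $i\le\ell$. The event $F_{\ell-1}\cup\{Q_\ell>\Theta_\ell\}$ depends only on the data and $\xi^{(<\ell)}$. Therefore
$$\mathbb P^{(\ell)}[F_\ell]\le\mathbb P^{(\ell-1)}[F_{\ell-1}]+2^{-\ell}\big(\sqrt{10\varepsilon}+31\varepsilon+16C_0^2c_1/\varepsilon\big).$$
Choose $\varepsilon$, and then $c_1$, so that the bracket is at most $0.1$. Summing over $\ell$ gives $\mathbb P^{(L+1)}[F_{L+1}]\le0.1$.

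The model $\mathbb P^{(L+1)}$ can be coupled to agree with the true model until a switch occurs. Outside $F_{L+1}$, no switch occurs and $\mathcal E=\sum_\ell\mathcal E_\ell\le L$. This proves (7).

Under $v_\xi$, the variable $\mathcal L(v_\xi)e^{-\mathcal E}$ is the terminal value of an exponential martingale of mean one. With (7), Markov's inequality gives $\mathbb P_\Pi[\mathcal L(v_\xi)>\Lambda^3]\le0.1+e^L/\Lambda^3\le0.2$. For $\Pi'=\Pi(\cdot\mid\mathcal G)$, it follows that
$$\mathbb P_{\Pi'}[\mathcal L(v_\xi)\le\Lambda^3]\ge3/4.\tag{8}$$

*Step 3: a small family.* Draw $M=\Lambda^{122}$ independent samples from $\Pi'$, and let $v_1,\dots,v_M$ be the corresponding vectors. Since $\nu(\mathbb R\setminus\{0\})\in[1/(4L),1/2]$, two samples have the same pattern with probability at most $2e^{-\Lambda/(4L)}$. With probability $1-o(1)$ all patterns are distinct, and Step 1 then gives $\tau_\infty\le C$.

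For any data, $\log\mathcal L(v_\xi)$ is a polynomial of degree at most six in $(L+1)W<\Lambda^{19}$ variables. These polynomials form a space of dimension at most $\Lambda^{114}$. By the VC inequality, we can fix a sample with distinct patterns whose empirical measure is within $C\Lambda^{-4}$ of $\Pi'$ on all their level sets. Integrating over level sets gives, for all data,
$$\Big|\frac1M\sum_j\min(\mathcal L(v_j),\Lambda^3)-\mathbb E_{\xi\sim\Pi'}\min(\mathcal L(v_\xi),\Lambda^3)\Big|\le\frac C\Lambda.$$

Consider any strategy for this family with at most $\Lambda^{10}$ rounds and budget $c_1L$. Its average error is
$$\mathbb E_0\frac1M\sum_{j\ne T}\mathcal L(v_j)\ \ge\ \mathbb E_0\mathbb E_{\xi\sim\Pi'}\min(\mathcal L(v_\xi),\Lambda^3)-\frac C\Lambda-\frac{\Lambda^3}M\ \ge\ \mathbb P_{\Pi'}[\mathcal L(v_\xi)\le\Lambda^3]-o(1).$$
By (8), this exceeds $1/2$ for large $L$. Hence $\tau_r\ge c_1L$ for all $r\le\Lambda^{10}$. ∎
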